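# Strong Completeness and Complexity of *ReLo*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reo is a language for coordinating software components, and *ReLo* is a dynamic logic whose programs are Reo circuits. Grilo and Lopes gave an axiomatic system for *ReLo* with iteration, and a completeness theorem for single formulae with respect to canonical structures. This work studies the intended models, whose transitions are determined by the data in the circuit, under an explicit reading of the semantics that makes their system sound. That system is incomplete for these models as soon as the circuit can fire. For every finite circuit, three more axiom schemes, in the same language and with the same rules, make it complete for arbitrary sets of premises. We also prove a small model property and determine the complexity of satisfiability. It is NP-complete for each fixed circuit and NEXPTIME-complete when the circuit is part of the input. It is PSPACE-complete for circuits without mergers and lossy channels, and $\Sigma_4^p$-complete if drains are excluded as well.

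## 1 Introduction

Software is often assembled from existing components, and its correctness then depends on how they exchange data. Reo [1] describes this exchange by circuits built from a few kinds of channels. The logic *ReLo* [9] places such circuits inside modalities: $\langle t,\pi\rangle\varphi$ says that running the circuit $\pi$ on the data $t$ may lead to a state satisfying $\varphi$.

The main theorem of Grilo and Lopes [9, Theorem 1] states completeness with respect to *proper canonical models*, which are built from the Fischer–Ladner closure of one formula. It does not cover infinite sets of premises, and it gives no complexity bounds. Moreover, the transitions of a *ReLo* model are determined by the data at its states, and the axioms of [9] do not express this.

This work proves the following results for the semantics of Definitions 2 and 4, which also record how we resolve the ambiguities of [9].

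- The system of [9] is incomplete for *ReLo* models whenever the circuit can fire (Lemma 3).
- For every finite circuit, adding three axiom schemes gives a system that is sound and **strongly complete for the class of *ReLo* models** (Theorem 1). In particular the logic is compact, despite iteration.
- A satisfiable formula $\varphi$ over a circuit with $L$ ports and buffers has a model with at most $3^L+|\varphi|$ states. Satisfiability is complete for NP, $\Sigma_4^p$, PSPACE or NEXPTIME in four natural settings (Theorem 2).

Section 2 reviews related work, and Section 3 describes Reo programs. Section 4 presents the logic, the axioms and the completeness proof. Section 5 treats model size and complexity, and Section 6 concludes.

## 2 Related Work

Reo has many formal semantics, among which constraint automata [2] are the best known. Clarke [7] gives a logic for reconfiguring connectors, and Silva [13] axiomatizes equivalences of Reo automata. Benevides, Lopes and Haeusler [5] study a dynamic logic whose programs are marked Petri nets. The closest work to ours is [9]. We know of no earlier strong completeness theorem or complexity classification for *ReLo*.

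Propositional Dynamic Logic (PDL) is EXPTIME-complete and is not compact [10]. Concrete programs can change this. The dynamic logic of propositional assignments is compact and admits elimination of iteration [3], and it is PSPACE-complete [4]. We also obtain compactness by eliminating iteration.

Several of our techniques are borrowed. Axioms prefixed by paths of modalities come from modal logic with names [8]. Our axiom (Mark) describes finite frames in the spirit of Jankov–Fine formulae [6], and (Ind⁺) is fixed-point induction for a system of equations. Encoding assignments by cycles of prime length is due to Stockmeyer and Meyer [15]. The NEXPTIME lower bound adapts a familiar idea from disjoint-path problems, in which one path chooses truth values and another chooses literals.

## 3 Background

This section restates the operational semantics of Reo programs from [9, Definitions 3–7].

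**Definition 1 (Programs and markings).** A *program* is a finite set of channels, each joining two distinct ports. Sync (written $A\to B$), LossySync, FIFO, Filter and Transform have a source and a sink. The *drains* SyncDrain and AsyncDrain have no sink. Mergers and Replicators are pairs of Syncs with a common sink and a common source, respectively.

The *locations* of a program $\Pi$ are its ports and the buffers of its FIFOs. For $d\in\{0,1\}$, the *item* $Ad$ places $d$ at port $A$, and $AdB$ places $d$ in the buffer from $A$ to $B$. A *marking* is a set of items with at most one item per location. If $\Pi$ has $L$ locations, the set $T$ of markings has $3^L$ elements.

**Definition 2 (Transition relation).** Let $t\in T$ and $\pi\subseteq\Pi$. A port is *blocked* if it is an end of a SyncDrain of $\pi$ with data at exactly one end, or of an AsyncDrain of $\pi$ with data at both ends. If $Ad\in t$ and $A$ is not blocked, each channel of $\pi$ from $A$ to $B$ makes an offer:

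- a Sync offers $Bd$;
- a LossySync offers either $Bd$ or $Ad$, nondeterministically;
- a FIFO offers $AdB$;
- a Filter with predicate $P$ offers $Bd$ if $P(d)$ holds;
- a Transform with function $g$ offers $B\,g(d)$.

In addition, a FIFO of $\pi$ with $AdB\in t$ offers $Bd$. An *outcome* consists of exactly one offered item for each location that receives an offer. We write $f(t,\pi)$ for the set of non-empty outcomes.

Some clauses of the function $go$ of [9] overlap, for example when a FIFO can be both filled and emptied. Definition 2 fixes one reading of them, and lets drains block outgoing flow, as in the example Sync2Drain of [9]. The completeness theorem does not depend on these choices: its proof works for any function $f$ with $f(t,\pi)\subseteq T$.

A program is *choice-free* if it has no LossySync and no port is the sink of two channels. In this case $|f(t,\pi)|\le 1$.

## 4 *ReLo* and Its Models

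Fix a program $\Pi$ and a countably infinite set of propositions.

**Definition 3 (Formulae and runs).** A *label* is a pair $(t,\pi)$ with $t\in T$ and $\pi\subseteq\Pi$. Formulae are given by
$$\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle t,\pi\rangle\varphi\mid\langle t,\pi^\star\rangle\varphi ,$$
with boxes and the other connectives as the usual abbreviations. A label is *live* if $f(t,\pi)\ne\emptyset$, and *dead* otherwise. The finite set of live labels is $\Lambda$.

A *$\pi$-run from $t$* is a sequence $t=t_0,\dots,t_k$ with $k\ge0$ and $t_{i+1}\in f(t_i,\pi)$. The set of markings that occur in such runs is $f(t,\pi^\star)$.

**Definition 4 (*ReLo* models).** A model consists of a non-empty countable set $S$ of states, a function $\delta\colon S\to T$ and a valuation. A state $s$ *contains* $t$ if $t\subseteq\delta(s)$. For a live label,
$$s\,R_{t,\pi}\,w\iff s\text{ contains }t\text{ and }w\text{ contains some }v\in f(t,\pi).$$
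For a dead label, $R_{t,\pi}$ is the identity $\mathrm{Id}$. Writing $;$ for composition of relations,
$$R_{t,\pi^\star}=\mathrm{Id}\ \cup\bigcup_{\pi\text{-runs }t_0,\dots,t_k\text{ from }t}R_{t_0,\pi};\dots;R_{t_k,\pi}. \tag{1}$$
Satisfaction $\mathcal M,s\Vdash\varphi$ is defined from these relations as usual. We write $\Gamma\Vdash\varphi$ if every state of every model that satisfies $\Gamma$ also satisfies $\varphi$.

This makes Definitions 8–10 of [9] precise in the following way.

- The marking $t$, which is left free in their definition of $R_\pi$, is taken from the modality.
- A successor has to contain one of the outcomes.
- Dead labels denote the identity, as their axiom (R) requires.
- Iteration passes each outcome to the next step, as in their description of $f_{ReLo}(t,\pi^\star)$ and their axiom (It).

We omit their time function $\lambda$, which no satisfaction clause uses.

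**Lemma 1 (Shortcuts).** *If $\alpha\in\Lambda$, then $R_\alpha;Q;R_\alpha\subseteq R_\alpha$ for every relation $Q$ on $S$. Consequently:*

1. *a state reachable by live labels is reachable in at most $|\Lambda|$ steps;*
2. *the union in (1) may be restricted to runs without repetitions.*

*Proof.* The relation $R_\alpha$ is a Cartesian product of two sets of states, which gives the inclusion. Hence a shortest path repeats no label, proving 1.

For 2, suppose $t_i=t_j$ with $i<j$. Then $(t_i,\pi)$ is live. Deleting $t_{i+1},\dots,t_j$ gives a shorter run whose composite relation includes the original one. ∎

The star is also described in [9] as a reflexive transitive closure. By the same argument, the reflexive transitive closure of $R_{t,\pi}$, or of $\bigcup_tR_{t,\pi}$, is a finite union of composites of one-step relations. The modalities for these two alternative readings are therefore abbreviations in our language, and Theorem 1 applies to them. The complexity results concern the reading (1).

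### 4.1 Axiomatic System

For a sequence $\sigma=\alpha_1\dots\alpha_k$ of live labels, possibly empty, let $\langle\sigma\rangle$ stand for $\langle\alpha_1\rangle\cdots\langle\alpha_k\rangle$. Put
$$\Diamond\varphi=\bigvee_{|\sigma|\le|\Lambda|}\langle\sigma\rangle\varphi,\qquad \Box\varphi=\neg\Diamond\neg\varphi .$$

Every non-empty $G\subseteq T$ is itself a frame, with $\delta$ the identity. For $m\in G$, let $\mathrm{out}_G(m)$ be the set of $\alpha\in\Lambda$ for which $m$ has an $R_\alpha$-successor in $G$. Let $\mathrm{in}_G(m)$ be the set of those for which it has an $R_\alpha$-predecessor in $G$. Given formulae $(\psi_\gamma)_{\gamma\in\Lambda}$, define
$$\chi_{G,m}=\bigwedge_{\alpha\in \mathrm{out}_G(m)}\langle\alpha\rangle\top\ \wedge\bigwedge_{\alpha\in\Lambda\setminus \mathrm{out}_G(m)}\neg\langle\alpha\rangle\top\ \wedge\bigwedge_{\gamma\in \mathrm{in}_G(m)}\psi_\gamma .$$

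**Definition 5 (Axiomatic systems).** The system $\mathsf H_0$ has all propositional tautologies and modus ponens. For every modality $\alpha$, starred or not, it has the axiom (K), the duality axiom $\langle\alpha\rangle\varphi\leftrightarrow\neg[\alpha]\neg\varphi$, and generalization. Its other axioms are:

- **(R)** $\langle t,\pi\rangle\varphi\leftrightarrow\varphi$, for $(t,\pi)$ dead;
- **(It)** $[t,\pi^\star]\varphi\leftrightarrow\varphi\wedge[t,\pi]\bigwedge_{v\in f(t,\pi)}[v,\pi^\star]\varphi$;
- **(Ind)** $\varphi\wedge[t,\pi^\star]\big(\varphi\to\bigwedge_{u\in f(t,\pi^\star)}[u,\pi]\varphi\big)\to[t,\pi^\star]\varphi$.

The system $\mathsf H$ adds three schemes.

**(Rect)** For $\alpha\in\Lambda$:
$$\Diamond\langle\alpha\rangle\varphi\to\Box\big(\langle\alpha\rangle\top\to\langle\alpha\rangle\varphi\big).$$

**(Mark)** For formulae $(\psi_\gamma)_{\gamma\in\Lambda}$:
$$\Box\bigwedge_{\gamma\in\Lambda}[\gamma]\psi_\gamma\ \to\bigvee_{\emptyset\ne G\subseteq T}\Big(\bigvee_{m\in G}\chi_{G,m}\ \wedge\ \Box\bigwedge_{\alpha\in\Lambda}[\alpha]\bigvee_{m\in G,\ \alpha\in \mathrm{in}_G(m)}\chi_{G,m}\Big).$$

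**(Ind⁺)** For formulae $(\psi_u)_{u\in T}$:
$$\psi_t\wedge[t,\pi^\star]\bigwedge_{u\in T}\Big(\psi_u\to\varphi\wedge[u,\pi]\bigwedge_{v\in f(u,\pi)}\psi_v\Big)\to[t,\pi^\star]\varphi .$$

We write $\Gamma\vdash\varphi$ if $\mathsf H$ derives $\bigwedge\Gamma'\to\varphi$ for some finite $\Gamma'\subseteq\Gamma$.

The system $\mathsf H_0$ is that of [9, Definition 11]. A box indexed by a set of markings is read as a conjunction, duality is stated in the form needed for primitive diamonds, and the derivable distribution of boxes over conjunctions is omitted.

Axiom (Rect) says that states with an $\alpha$-successor all have the same $\alpha$-successors. Axiom (Mark) says that the labels entering and leaving states can be accounted for by some set of markings. Axiom (Ind⁺) allows an invariant to depend on the current marking. For each $\Pi$ there are finitely many modal axioms up to substitution, and the theorems of $\mathsf H$ are closed under substitution.

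**Lemma 2 (Soundness).** *Every theorem of $\mathsf H$ is valid. The theorems of $\mathsf H_0$ remain valid if live labels denote arbitrary relations, with dead labels and iteration interpreted as in Definition 4.*

*Proof.* First let the live relations be arbitrary. The normal modal axioms, the rules and (R) are immediate.

**(It).** If $(t,\pi)$ is dead, then $R_{t,\pi^\star}=\mathrm{Id}$ and the conjunction is empty. If it is live, (1) gives $R_{t,\pi^\star}=\mathrm{Id}\cup\bigcup_{v\in f(t,\pi)}R_{t,\pi};R_{v,\pi^\star}$.

**(Ind), (Ind⁺).** Let $s_0$ satisfy the antecedent, so that $s_0\Vdash\varphi$. Consider a run $t_0,\dots,t_k$ from $t$ and states with $s_iR_{t_i,\pi}s_{i+1}$ for $i\le k$. Every $s_i$ is an $R_{t,\pi^\star}$-successor of $s_0$.

For (Ind), $\varphi$ passes from each $s_i$ to $s_{i+1}$. For (Ind⁺), induction gives $s_i\Vdash\psi_{t_i}\wedge\varphi$ for $i\le k$. If $(t_k,\pi)$ is dead, then $s_{k+1}=s_k$. Otherwise $s_{k+1}$ satisfies some $\psi_v$, and hence $\varphi$.

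Now consider a *ReLo* model and a state $s$. Let $U$ be the set of states reachable from $s$ by live labels. By Lemma 1, $\Diamond$ and $\Box$ at $s$ quantify over $U$.

**(Rect).** This holds because $R_\alpha$ is a Cartesian product.

**(Mark).** Assume the antecedent at $s$, and take $G=\delta[U]$. A state $w\in U$ has an $\alpha$-successor iff $\alpha\in\mathrm{out}_G(\delta(w))$. It has a $\gamma$-predecessor in $U$ iff $\gamma\in\mathrm{in}_G(\delta(w))$, and in that case it satisfies $\psi_\gamma$. So $w\Vdash\chi_{G,\delta(w)}$ for every $w\in U$, and the disjunct for $G$ holds at $s$. ∎

**Lemma 3 (Incompleteness of $\mathsf H_0$).** *For every live label $\alpha$, the formula $\langle\alpha\rangle\langle\alpha\rangle p\to\langle\alpha\rangle p$ is valid but is not derivable in $\mathsf H_0$.*

*Proof.* Validity follows from Lemma 1. Interpret every live label by $\{(0,1),(1,2)\}$ on the set $\{0,1,2\}$, and make $p$ true only at $2$. The formula fails at $0$, so it is not derivable, by Lemma 2. ∎

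### 4.2 Strong Completeness

We first build *ReLo* models for star-free formulae, and then eliminate iteration.

For maximal $\mathsf H$-consistent sets $\Delta,\Delta'$ and $\alpha\in\Lambda$, write $\Delta\to_\alpha\Delta'$ if $[\alpha]\varphi\in\Delta$ always implies $\varphi\in\Delta'$. We use two standard facts about normal modal logics [6, Section 4.2]:

- $\Delta\to_\alpha\Delta'$ iff $\langle\alpha\rangle\varphi\in\Delta$ for all $\varphi\in\Delta'$;
- if $\langle\alpha\rangle\varphi\in\Delta$, then $\Delta\to_\alpha\Delta'$ for some $\Delta'$ with $\varphi\in\Delta'$.

Fix a maximal consistent set $\Gamma_0$, and let $W$ be the set of maximal consistent sets reachable from it in zero or more steps. For $\Delta\in W$, put
$$\mathrm{out}(\Delta)=\{\alpha\in\Lambda:\langle\alpha\rangle\top\in\Delta\},\qquad \mathrm{in}(\Delta)=\{\alpha\in\Lambda:\Theta\to_\alpha\Delta\text{ for some }\Theta\in W\}.$$

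**Lemma 4 (Canonical relations).**

1. *$\Box\varphi\in\Gamma_0$ iff $\varphi$ belongs to every member of $W$.*
2. *For $\Delta,\Delta'\in W$, we have $\Delta\to_\alpha\Delta'$ iff $\alpha\in\mathrm{out}(\Delta)\cap\mathrm{in}(\Delta')$.*

*Proof.* Consider a path $\Gamma_0=\Delta_0\to_{\alpha_1}\dots\to_{\alpha_k}\Delta_k$ with $k>|\Lambda|$. There are $i<j\le|\Lambda|+1$ with $\alpha_i=\alpha_j=\alpha$. For each $\varphi\in\Delta_j$, the set $\Delta_{i-1}$ contains $\Diamond\langle\alpha\rangle\varphi$ and $\langle\alpha\rangle\top$. By (Rect), using the empty path in $\Box$, it contains $\langle\alpha\rangle\varphi$. So $\Delta_{i-1}\to_\alpha\Delta_j$, and the path can be shortened. Hence all of $W$ is reached within $|\Lambda|$ steps, which gives 1.

In 2, the direction from left to right is clear. Conversely, let $\varphi\in\Delta'$. Since $\alpha\in\mathrm{in}(\Delta')$, some member of $W$ contains $\langle\alpha\rangle\varphi$, so $\Diamond\langle\alpha\rangle\varphi\in\Gamma_0$. By (Rect), part 1 and $\alpha\in\mathrm{out}(\Delta)$, we get $\langle\alpha\rangle\varphi\in\Delta$. ∎

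The next step equips the members of $W$ with markings. One member may need several markings, to account for the different labels that enter it.

**Definition 6 (Adequate sets).** Let $\emptyset\neq G\subseteq T$. A marking $m\in G$ *fits* $\Delta\in W$ if $\mathrm{out}_G(m)=\mathrm{out}(\Delta)$ and $\mathrm{in}_G(m)\subseteq\mathrm{in}(\Delta)$. The set $G$ is *adequate* if:

- (a) some $m\in G$ fits $\Gamma_0$;
- (b) whenever $\Delta\in W$ and $\alpha\in\mathrm{in}(\Delta)$, some $m\in G$ with $\alpha\in\mathrm{in}_G(m)$ fits $\Delta$.

**Lemma 5 (Existence Lemma for markings).** *There is an adequate set.*

*Proof.* Let $\Delta\in W$ and $\gamma\in\Lambda\setminus\mathrm{in}(\Delta)$. We first find a formula $q_{\gamma,\Delta}\notin\Delta$ that belongs to every $\Delta'\in W$ with $\gamma\in\mathrm{in}(\Delta')$. If there is no such $\Delta'$, take $\bot$. Otherwise fix $\Theta\in W$ with $\gamma\in\mathrm{out}(\Theta)$. Since $\Theta\to_\gamma\Delta$ fails, some $q\notin\Delta$ has $[\gamma]q\in\Theta$. This $q$ works by Lemma 4(2).

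Suppose that no set is adequate. For each $G$, let $\Delta_G=\Gamma_0$ if (a) fails, and otherwise let $\Delta_G$ witness the failure of (b). Put
$$\psi_\gamma=\bigwedge\{q_{\gamma,\Delta_G}:\ \emptyset\ne G\subseteq T,\ \gamma\notin\mathrm{in}(\Delta_G)\}.$$
This conjunction is finite, and $\psi_\gamma\in\Delta_G$ implies $\gamma\in\mathrm{in}(\Delta_G)$. Hence, for $m\in G$,
$$\chi_{G,m}\in\Delta_G\ \text{ implies that }\ m\text{ fits }\Delta_G. \tag{2}$$

Every member of $W$ contains $[\gamma]\psi_\gamma$, because all its $\gamma$-successors contain $\psi_\gamma$. By Lemma 4(1) and (Mark), $\Gamma_0$ contains the disjunct for some $G$.

If (a) fails for this $G$, the first conjunct gives $\chi_{G,m}\in\Gamma_0=\Delta_G$ for some $m$, and (2) yields a contradiction. Otherwise (b) fails at $\Delta_G$ for some $\alpha$. Apply the second conjunct at an $\alpha$-predecessor of $\Delta_G$ in $W$. It gives $\chi_{G,m}\in\Delta_G$ for some $m$ with $\alpha\in\mathrm{in}_G(m)$, and (2) again yields a contradiction. ∎

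**Lemma 6 (Truth Lemma).** *Some state of a ReLo model satisfies every star-free formula in $\Gamma_0$. Hence every consistent set of star-free formulae is satisfiable, and every valid star-free formula is derivable.*

*Proof.* Let $G$ be adequate, and let $Z=\{(\Delta,m)\in W\times G: m\text{ fits }\Delta\}$. Put $\delta(\Delta,m)=m$, and make $p$ true at $(\Delta,m)$ iff $p\in\Delta$. For $\alpha=(t,\pi)\in\Lambda$, the relation $R_\alpha$ given by $\delta$ has two properties.

- If $(\Delta,m)R_\alpha(\Delta',m')$, then $\Delta\to_\alpha\Delta'$. Indeed, $\alpha\in\mathrm{out}_G(m)=\mathrm{out}(\Delta)$ and $\alpha\in\mathrm{in}_G(m')\subseteq\mathrm{in}(\Delta')$, so Lemma 4(2) applies.
- If $(\Delta,m)\in Z$ and $\langle\alpha\rangle\varphi\in\Delta$, then $(\Delta,m)$ has an $R_\alpha$-successor $(\Delta',m')\in Z$ with $\varphi\in\Delta'$. Indeed, take $\Delta\to_\alpha\Delta'$ with $\varphi\in\Delta'$, and take $m'$ from (b). Then $t\subseteq m$ because $\alpha\in\mathrm{out}_G(m)$, and $m'$ includes an outcome because $\alpha\in\mathrm{in}_G(m')$.

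By (a), $Z$ contains a pair $(\Gamma_0,m_0)$. Close this pair under one choice of successor for each instance of the second property. The result is a countable set $S\subseteq Z$, and so a *ReLo* model.

In this model, $(\Delta,m)\Vdash\varphi$ iff $\varphi\in\Delta$, by induction on the star-free formula $\varphi$. Live modalities use the two properties, and dead ones use (R). The last two claims follow by Lindenbaum's lemma. ∎

**Lemma 7 (Elimination of iteration).** *Let*
$$B_t(\varphi)=\varphi\wedge\bigwedge[t_0,\pi]\cdots[t_k,\pi]\varphi,$$
*where the conjunction ranges over the finitely many $\pi$-runs from $t$ without repetitions. Then $\vdash[t,\pi^\star]\varphi\leftrightarrow B_t(\varphi)$.*

*Proof.* ($\Rightarrow$) By (It), $[u,\pi^\star]\varphi$ implies $\varphi$, and it implies $[u,\pi][v,\pi^\star]\varphi$ for each $v\in f(u,\pi)$. It therefore implies $[u,\pi]\varphi$, using (R) if $(u,\pi)$ is dead. Induction on the length of the run gives each conjunct of $B_t(\varphi)$.

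($\Leftarrow$) By Lemma 1(2), $B_u(p)\leftrightarrow[u,\pi^\star]p$ is valid for all $u\in T$. Since (It) is sound, the star-free formula
$$B_u(p)\to p\wedge[u,\pi]\bigwedge_{v\in f(u,\pi)}B_v(p)$$
is valid, and so it is derivable by Lemma 6. Substitute $\varphi$ for $p$, take the conjunction over $u$, and generalize by $[t,\pi^\star]$. Then (Ind⁺) with $\psi_u=B_u(\varphi)$ gives $\vdash B_t(\varphi)\to[t,\pi^\star]\varphi$. ∎

**Theorem 1 (Strong completeness of *ReLo*).** *For every finite program $\Pi$, every set $\Gamma$ of formulae over $\Pi$ and every formula $\varphi$ over $\Pi$,*
$$\Gamma\vdash\varphi\iff\Gamma\Vdash\varphi ,$$
*where $\vdash$ refers to $\mathsf H$ and $\Vdash$ to the models of Definition 4. In particular, ReLo over $\Pi$ is compact.*

*Proof.* Soundness is Lemma 2. Suppose that $\Gamma\nvdash\varphi$, so that $\Gamma\cup\{\neg\varphi\}$ is consistent. By Lemma 7 and replacement of equivalents, each of its members is provably equivalent to a star-free formula. These star-free formulae form a consistent set, which holds at some state by Lemma 6. By soundness, that state satisfies $\Gamma\cup\{\neg\varphi\}$. ∎

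## 5 Small Models and Complexity

An instance of the satisfiability problem is a program $\Pi$ with a formula $\varphi$ over it. Programs and markings are written as explicit lists.

### 5.1 Upper Bounds

**Definition 7 (Targets).** A marking is *realized* in a model if some state contains it. Let $(t,\pi)$ be live. The *targets* of $(t,\pi)$ are the members of $f(t,\pi)$. The *targets* of $(t,\pi^\star)$ are the last markings of those $\pi$-runs $t_0,\dots,t_k$ from $t$ in which $k\ge1$ and $t_1,\dots,t_{k-1}$ are realized.

**Lemma 8.** *If $(t,\pi)$ is live, then $sR_{t,\pi^\star}w$ iff either $s=w$, or $s$ contains $t$ and $w$ contains a target of $(t,\pi^\star)$.*

*Proof.* Only the last label of a run can be dead. It then contributes the identity and may be dropped. So consider a run $t_0,\dots,t_k$ whose labels are all live. A state containing $t_i$, with $i\ge1$, already contains an outcome of $t_{i-1}$. Hence the composite relation holds between $s$ and $w$ iff $s$ contains $t_0$, the markings $t_1,\dots,t_k$ are realized, and $w$ contains a member of $f(t_k,\pi)$. ∎

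**Lemma 9 (Small models).** *A satisfiable formula $\varphi$ has a model with at most $3^L+|\varphi|$ states. Satisfiability is in NEXPTIME, and it is in NP for each fixed $\Pi$.*

*Proof.* From a model of $\varphi$, keep:

- one state satisfying $\varphi$;
- for each realized marking, one state containing it;
- for each subformula $\langle\alpha\rangle\xi$ with a live label, starred or not, one state that satisfies $\xi$ and contains a target of $\alpha$, if there is one.

The realized markings are unchanged, and so are the targets. By Lemma 8 and induction, subformulae keep their truth values at the remaining states.

The table of $f$ is computable in exponential time by enumerating the choices in Definition 2. Given this table, a guessed model is checked by graph reachability in time polynomial in its size, the size of the table and $|\varphi|$. For fixed $\Pi$, the table and $3^L$ are constant. ∎

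**Lemma 10 (Choice-free programs).** *Satisfiability is in PSPACE for choice-free programs, and in $\Sigma_4^p$ for choice-free programs without drains.*

*Proof.* Delete all modalities with dead labels, since they denote the identity. Let $\theta$ range over the remaining modal subformulae, with marking $t_\theta$ and argument $\xi_\theta$. Let $t_\theta^k$ be the marking obtained from $t_\theta$ after $k$ steps of the program of $\theta$. It is taken to be empty once there is no non-empty outcome. Put $N=3^L$. Every $t^k_\theta$ with $k\ge1$ occurs among $t_\theta^1,\dots,t_\theta^N$.

In a model, define the *horizon* $h_\theta$ to be $1$ if $\theta$ is unstarred. If $\theta$ is starred, let it be the least $k\in[1,N]$ with $t_\theta^k$ unrealized, or $N$ if there is none. The targets for $\theta$ are then the non-empty $t_\theta^k$ with $1\le k\le h_\theta$.

The algorithm guesses numbers $h_\theta\in[1,N]$, equal to $1$ for unstarred $\theta$, and truth values $b_\theta$. A *type* is a marking together with a valuation of the propositions of $\varphi$. Evaluate subformulae at a type $w$ by the Boolean rules and the following two clauses:

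- an unstarred $\theta$ holds iff $b_\theta$ is true and $w$ contains $t_\theta$;
- a starred $\theta$ holds iff $\xi_\theta$ holds, or $b_\theta$ is true and $w$ contains $t_\theta$.

Say that $w$ *hits* $\theta$ if $\xi_\theta$ holds at $w$ and $w$ contains a non-empty $t_\theta^k$ with $1\le k\le h_\theta$. Call $w$ *admissible* if it hits no $\theta$ with $b_\theta$ false, and it contains $t_\theta^{h_\theta}$ for no starred $\theta$ with $h_\theta<N$. We claim that $\varphi$ is satisfiable iff, for some guess:

1. $\varphi$ holds at an admissible type;
2. each $\theta$ with $b_\theta$ true is hit by an admissible type;
3. each $t_\theta^k$ with $1\le k<h_\theta$ is contained in an admissible type.

Given a model, guess its horizons, and let $b_\theta$ say whether some state satisfies $\xi_\theta$ and contains a target. By Lemma 8, evaluation at the type of a state agrees with satisfaction. The types of the states are thus admissible, and they witness 1–3.

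Conversely, take the admissible types as states. By 3 and admissibility, the horizons of this model are the guessed ones. By 2 and admissibility, $b_\theta$ is true iff some state hits $\theta$. Lemma 8 and induction show that evaluation agrees with satisfaction, so 1 gives a state satisfying $\varphi$.

The criterion has the form
$$\exists\,(\text{guess})\ \ \forall\,(\text{requirement in 1–3})\ \ \exists\,(w,k)\ \ \forall\,(\theta',k'),$$
where the last quantifier checks admissibility. All quantified objects have polynomial length. The remaining test takes polynomial time, apart from computing markings $t_\theta^k$ with $k$ in binary. These can be computed in polynomial space, which gives the first bound.

Without drains, one step of a choice-free program sends a marking to the union of the images of its items. It is therefore multiplication by a Boolean matrix indexed by items. Repeated squaring computes $t_\theta^k$ in polynomial time, which gives the second bound. ∎

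### 5.2 Lower Bounds

The reductions use *tests* $(A{:}d)$, which hold at $s$ iff $Ad\in\delta(s)$. For a marking $t$ of ports, $\hat t$ is the conjunction of its tests. Tests can be removed.

**Lemma 11 (Removal of tests).** *An instance with tests can be converted in polynomial time into an equisatisfiable instance without tests. The conversion preserves the sizes of models, and it only adds $O(L)$ Syncs with distinct fresh sinks.*

*Proof.* For each port $A$ and $d\in\{0,1\}$, add fresh ports and Syncs $A\to A_d\to A'_d$. Replace $(A{:}d)$ by $\langle\{Ad\},A\to A_d\rangle\top$, and add the conjunct $\langle\{A_d\,d\},A_d\to A_d'\rangle\top$ to the formula.

The conjunct forces $\{A_d\,d\}$ to be realized. The replacement then holds exactly where the test does, so erasing the fresh items gives a model of the original formula. Conversely, add all the items $A_d\,d$ and $A'_d\,d$ to every state of a model of the original formula. ∎

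We also write $\mathsf J\varphi$ for $\langle\{I1\},I\to I'\rangle\varphi$, where $I\to I'$ is an extra Sync on fresh ports. This formula implies that $\varphi$ holds somewhere. In the models constructed below, $I1$ and $I'1$ are tacitly placed at every state, so that the converse also holds.

**Lemma 12.** *Satisfiability is $\Sigma_4^p$-hard for choice-free programs consisting of Syncs.*

*Proof.* A *ring* is a directed cycle of at least two Syncs, with positions numbered from $0$. Let $\rho$ be a non-empty disjoint union of rings, and let $P_\rho$ be the least common multiple of their lengths. Let $r_\rho^k$ place the datum $1$ at position $k$ of each ring, modulo its length. Then $f(r_\rho^k,\rho)=\{r_\rho^{k+1}\}$.

Abbreviate the modality $(r_\rho^0,\rho^\star)$ by $\rho^\star$. Let $\mathit{One}_\rho$ say that each ring has at most one port holding $1$. Put
$$\mathit{Ring}_\rho=\widehat{r_\rho^0}\ \wedge\ [\rho^\star]\mathit{One}_\rho\ \wedge\ \langle\rho^\star\rangle\widehat{r_\rho^{-1}} .$$

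*Claim.* If $s\Vdash\mathit{Ring}_\rho$, then every $r_\rho^k$ is realized and is a target of $\rho^\star$.

By $\mathit{One}_\rho$, the state $s$ does not contain $r_\rho^{-1}$. So Lemma 8 gives $k\ge1$ such that $r_\rho^1,\dots,r_\rho^{k-1}$ are realized and some successor contains both $r_\rho^k$ and $r_\rho^{-1}$. That successor satisfies $\mathit{One}_\rho$, so $k\equiv-1\pmod{P_\rho}$. Thus a whole period is realized, which proves the claim.

Deciding $\exists\vec x\,\forall\vec y\,\exists\vec z\,\forall\vec u\ \neg C$, for $C$ in 3CNF, is $\Sigma_4^p$-complete [14, 16]. We may assume that $\vec y$ and $C$ are non-empty. Let $p_i$ be the $i$-th odd prime. A number $k$ encodes the assignment $\vec y(k)$ in which $y_i$ is true iff $p_i\mid k$, and likewise the assignment $\vec u(k)$. Every assignment is encoded by some number.

Let $\rho$ have a ring of length $p_i$ for each $y_i$, with port $Y_i$ at position $0$. Let $\eta$ have, for each clause $c$, a ring with ports $Q_{c,a}$. Its length is twice the product of the $p_j$ for which $u_j$ occurs in $c$. These programs have polynomial size.

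Let $c[a]$ result from $c$ by substituting the values $\vec u(a)$ for $\vec u$ and the tests $(Y_i{:}1)$ for the $y_i$. Treat $\vec x$, $\vec z$ and a new letter $e$ as propositions. Put $\mathit{Def}=\bigwedge_{c,a}\big((Q_{c,a}{:}1)\leftrightarrow c[a]\big)$. At a state that satisfies $\mathit{Def}\wedge\mathit{One}_\rho$ and contains $r_\rho^k$, we have for all $l$:
$$\text{the state contains }r_\eta^l\iff C(\vec x,\vec y(k),\vec z,\vec u(l))\text{ is true}. \tag{3}$$
The reduction outputs
$$\mathit{Ring}_\eta\wedge[\eta^\star]\neg e\wedge\mathsf J\Big(\mathit{Ring}_\rho\wedge[\rho^\star](e\wedge\mathit{Def})\wedge\bigwedge_i\big([\rho^\star]x_i\vee[\rho^\star]\neg x_i\big)\Big).$$

Suppose that this formula is satisfiable. By the claim, each $r_\rho^k$ is contained in a state satisfying $e\wedge\mathit{Def}\wedge\mathit{One}_\rho$, and these states agree on $\vec x$. By the claim for $\eta$, every state containing some $r_\eta^l$ satisfies $\neg e$. So, by (3), the values of $\vec z$ at the state for $k$ falsify $C(\vec x,\vec y(k),\vec z,\vec u)$ for all $\vec u$. The quantified formula is therefore true.

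Conversely, fix a winning $\vec x$ and a winning response $\vec z(k)$ to each $\vec y(k)$. Take the following states:

- $a_l$, for $0\le l<P_\eta$, with marking $r_\eta^l$ and with $e$ false;
- $b_k$, for $0\le k<P_\rho$, with $e$ true and with values $\vec x,\vec z(k)$, marked by $r_\rho^k$ and by the items $Q_{c,a}1$ that $\mathit{Def}$ requires.

By (3), no $b_k$ contains any $r_\eta^l$. Also, no $a_l$ contains any $r_\rho^k$. So the $\eta^\star$-successors of $a_0$ are exactly the $a_l$, and the $\rho^\star$-successors of $b_0$ are exactly the $b_k$. The formula holds at $a_0$. ∎

**Lemma 13.** *Satisfiability is PSPACE-hard for choice-free programs consisting of Syncs and AsyncDrains.*

*Proof.* Given a Boolean circuit for $F\colon\{0,1\}^n\to\{0,1\}^n$ and a word $a$, it is PSPACE-hard to decide whether some $F^k(a)$ has first bit $0$. To see this, let $F$ be the successor function on the configurations of a polynomial-space machine, with first bit $0$ marking acceptance.

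Using constants, the gate $u\wedge\neg v$ expresses identity, negation and conjunction. So we can arrange the circuit, in polynomial time, into cyclic layers $0,\dots,D-1$, with $D\ge2$, such that:

- every layer has wires carrying the constants $0$ and $1$;
- layer $0$ consists of these two wires and $n$ data wires;
- every wire computes $u\wedge\neg v$ from wires of the preceding layer;
- one full turn applies $F$ to the data wires.

For a wire $g$ computing $u\wedge\neg v$, take ports $g,g',g''$, Syncs $u\to g'$, $v\to g''$ and $g'\to g$, and an AsyncDrain between $g'$ and $g''$. The resulting program $\Pi$ is choice-free.

Encode the values of a layer by placing $1$ on its true wires. Two steps of $\Pi$ turn this marking into the encoding of the next layer. The constant $1$ keeps all these markings non-empty, including the intermediate ones.

Let $t$ encode $a$ in layer $0$. Let $\xi$ be the conjunction of $\neg(A{:}1)$ over the first data wire and all ports $A$ that are not wires of layer $0$. Consider $\hat t\wedge\langle t,\Pi^\star\rangle\xi$.

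If it is satisfiable, Lemma 8 gives a state that satisfies $\xi$ and contains an iterate of $t$. That iterate must encode some $F^k(a)$ in layer $0$, with first bit $0$. Conversely, if such a $k$ exists, the model whose states are the iterates of $t$ satisfies the formula at $t$. ∎

**Lemma 14.** *Satisfiability is NEXPTIME-hard for programs consisting of Syncs, with mergers allowed. Moreover, there are satisfiable formulae of size polynomial in $n$, over $O(n)$ locations, whose models all have at least $2^n$ states.*

*Proof.* We reduce from Succinct 3SAT, which is NEXPTIME-complete [11, Chapter 20; 12]. Its input is a Boolean circuit that maps each $n$-bit clause number to three literals over variables with $n$-bit numbers. The question is whether these clauses are simultaneously satisfiable.

By adding one index bit and repeating clauses, we may assume that variable $0$ does not occur. Put $M=2^n-1$. Using propositions $\vec z$ for the gates, we obtain a polynomial-size propositional formula $H(c,x,d,\vec z)$ such that $\exists\vec z\,H$ holds iff clause $c$ contains the literal "$x=d$".

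A *word* is a pair consisting of an $n$-bit *address* and one further bit. Consider a program with two registers $X,Y$ of $n+1$ ports each, four more ports, and the Syncs
$$U_d\to U'_d,\qquad U_d'\to U_d,\qquad U_d\to Y_i,\qquad Y_i\to X_i\qquad(d\in\{0,1\},\ 0\le i\le n).$$
Let $\mu(u,v)$ be the marking with $d$ at $U_d$ and $U'_d$, the word $u$ in $X$, and the word $v$ in $Y$. Its outcomes are exactly the markings $\mu(v,w)$, for all words $w$.

Take two disjoint copies $\pi_1,\pi_2$ of this program, with markings $\mu_1,\mu_2$. For each $j$, a state contains at most one marking $\mu_j(u,v)$. Tests express the following conditions in polynomial size.

- $\mathit{Inc}_j$: the state contains some $\mu_j(u,v)$ in which the address of $v$ is that of $u$ plus one, modulo $2^n$.
- $\mathit{Last}_j$: the state contains some $\mu_j(u,v)$ in which $v$ has address $M$.
- $\mathit{Pick}$: the state contains some $\mu_1((x,d),w)$ and some $\mu_2(u,v)$, and $H(c,x,1-d,\vec z)$ holds, where $c$ is the address of $v$.

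Let $t_j=\mu_j((M,0),(0,0))$ and $\alpha_j=(t_j,\pi_j^\star)$, and put
$$\mathit{Count}_j=\hat t_j\wedge[\alpha_j]\mathit{Inc}_j\wedge\langle\alpha_j\rangle\mathit{Last}_j .$$
With a new proposition $e$, the reduction outputs
$$\mathit{Count}_1\wedge[\alpha_1]e\wedge\mathsf J\big(\mathit{Count}_2\wedge[\alpha_2](\neg e\wedge\mathit{Pick})\big).$$

($\Rightarrow$) A state satisfying $\mathit{Count}_j$ does not satisfy $\mathit{Last}_j$. So Lemma 8 gives a run $m_0,\dots,m_k$ from $t_j$, all of whose markings are realized, that ends with $Y$-address $M$. Each $m_i$ is contained in an $\alpha_j$-successor, which satisfies $\mathit{Inc}_j$. Hence $m_i$ has $Y$-address $i\bmod 2^n$, and $k\ge M$.

For $j=1$, define an assignment $\nu$ by letting $(x,\nu(x))$ be the $Y$-word of $m_x$, for $0\le x\le M$. Every marking $\mu_1((x,\nu(x)),w)$ is a target of $\alpha_1$, so every state containing it satisfies $e$.

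For $j=2$, we obtain for each clause $c$ a state that satisfies $\neg e\wedge\mathit{Pick}$ and has $Y$-address $c$ in the second copy. It contains some $\mu_1((x,d),w)$ such that the literal "$x=1-d$" is in clause $c$. Since $e$ fails there, $d\ne\nu(x)$. Thus $\nu$ satisfies clause $c$.

($\Leftarrow$) Let $\nu$ satisfy all clauses, with $\nu(0)=0$. For each clause $c$, choose a variable $x_c$ of a true literal of $c$. Take the following states:

- $a_0$ with marking $t_1$, and $a_i$ with marking $\mu_1((i-1,\nu(i-1)),(i,\nu(i)))$ for $1\le i\le M$, all with $e$ true;
- $b_c$, for $0\le c\le M$, with $e$ false, with $\vec z$ chosen to satisfy $\mathit{Pick}$, and with marking
$$\mu_2\big(((c-1)\bmod 2^n,0),(c,0)\big)\ \cup\ \mu_1\big((x_c,1-\nu(x_c)),(0,0)\big).$$

Every target of $\alpha_1$ has an $X$-word of the form $(i,\nu(i))$, by induction on the run. This is true of the outcomes of $t_1$. A target of this form is contained in no $b_c$. So, if it is realized, it is the marking of some $a_{i'}$, and its outcomes have $X$-word $(i',\nu(i'))$.

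Hence the $\alpha_1$-successors of $a_0$ are exactly the $a_i$. The $\alpha_2$-successors of $b_0$ are exactly the $b_c$, because the $a_i$ have no items of the second copy. The formula therefore holds at $a_0$.

Finally, $\mathit{Count}_1$ alone is satisfiable, using the states $a_i$ with $\nu=0$. Each of its models has a state for every $Y$-address, and so has at least $2^n$ states. Lemma 11 removes the tests. ∎

**Theorem 2 (Model size and complexity of *ReLo*).** *Under Definitions 2 and 4, every satisfiable formula $\varphi$ over a program with $L$ locations has a model with at most $3^L+|\varphi|$ states, and no bound of the form $2^{o(L)}|\varphi|^{O(1)}$ is possible. Satisfiability has the following complexity.*

| Program $\Pi$ | Satisfiability |
|---|---|
| any fixed program | NP-complete |
| part of the input, choice-free and without drains | $\Sigma_4^p$-complete |
| part of the input, choice-free | PSPACE-complete |
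| part of the input, unrestricted | NEXPTIME-complete |

*In each case, derivability in $\mathsf H$ is complete for the complementary class.*

*Proof.* The upper bounds are Lemmas 9 and 10. NP-hardness is inherited from propositional logic, and the other lower bounds follow from Lemmas 11–14. By Theorem 1, $\varphi$ is derivable iff $\neg\varphi$ is unsatisfiable. ∎

## 6 Conclusions and Further Work

In a *ReLo* model, each firing step is a Cartesian product of two sets of states determined by their data. The system of [9] does not capture this. Axiomatizing it, together with an induction principle indexed by markings, gives strong completeness for every finite circuit.

For a fixed circuit, satisfiability is no harder than in propositional logic. When the circuit is part of the input, it is harder than in PDL unless EXPTIME = NEXPTIME.

Axiom (Mark) has one disjunct for each non-empty set of markings, so it is doubly exponential in the number of locations. A more economical calculus would be preferable for the Coq development that accompanies [9]. It also remains to classify the other combinations of channels, such as LossySync without mergers.

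## References

[1] F. Arbab. Reo: a channel-based coordination model for component composition. *Mathematical Structures in Computer Science* 14(3), 2004.

[2] C. Baier, M. Sirjani, F. Arbab and J. Rutten. Modeling component connectors in Reo by constraint automata. *Science of Computer Programming* 61(2), 2006.

[3] P. Balbiani, A. Herzig and N. Troquard. Dynamic logic of propositional assignments: a well-behaved variant of PDL. *LICS*, 2013.

[4] P. Balbiani, A. Herzig, F. Schwarzentruber and N. Troquard. DL-PA and DCL-PC: model checking and satisfiability problem are indeed in PSPACE. arXiv:1411.7825, 2014.

[5] M. Benevides, B. Lopes and E. H. Haeusler. Towards reasoning about Petri nets: a Propositional Dynamic Logic based approach. *Theoretical Computer Science* 744, 2018.

[6] P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[7] D. Clarke. A basic logic for reasoning about connector reconfiguration. *Fundamenta Informaticae* 82(4), 2008.

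[8] G. Gargov and V. Goranko. Modal logic with names. *Journal of Philosophical Logic* 22, 1993.

[9] E. Grilo and B. Lopes. ReLo: a dynamic logic to reason about Reo circuits. *LSFA 2022*, EPTCS, 2023. arXiv:2303.13255.

[10] D. Harel, D. Kozen and J. Tiuryn. *Dynamic Logic*. MIT Press, 2000.

[11] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[12] C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71(3), 1986.

[13] A. Silva. A specification language for Reo connectors. *FSEN*, 2011.

[14] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3(1), 1976.

[15] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

[16] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3(1), 1976.
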